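# The Contraction Threshold for Strongly Convex Inference on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

London, Huang and Getoor (2015) showed that the negative entropy of a tree-structured model of maximum degree $\Delta$ has a size-independent modulus of convexity when its contraction coefficients are bounded below $1/\Delta$. We determine how far this guarantee extends to graphs with cycles. For discrete pairwise models with maximum degree $\Delta\ge3$ and all node marginals at least $b\in(0,1/2)$, the contraction threshold for a size-independent modulus is within universal constant factors of $b^{1-2/\Delta}-b$. It is asymptotic to this value as $b\to0$, uniformly in $\Delta$. In particular, no positive bound on contraction suffices by itself, even for attractive binary models. Below the threshold, some free energy of constant modulus, not necessarily a tractable one, is exact on the whole class. Above an explicit value with the same asymptotics, every free energy of constant modulus has constant worst-case error in the marginals.

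## 1. Introduction

A strongly convex free energy produces marginals that are stable under perturbation of the potentials. London et al. (2015) argued that its modulus of convexity should not decay with the size of the graph. They also gave a condition under which the exact entropy has this property: the graph is a tree of maximum degree $\Delta$, and the *contraction coefficients* of its edges are bounded below $1/\Delta$. For graphs with cycles, they applied this result to spanning trees, which gives a guarantee for the tree-reweighted approximation.

Contraction is an unusual hypothesis for a result of this kind. Most conditions for weak dependence concern the potentials, or the distribution of a variable given all the others. A contraction coefficient depends on a single pairwise marginal, so it can be estimated from data before any model is fitted. We ask whether such coefficients control the curvature of the *exact* entropy on an arbitrary graph.

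The answer involves a quantity that the guarantee for trees does not need: a lower bound, $b$, on the node marginals. For pairwise models with $\Delta\ge3$ and $0<b<1/2$, we show that the threshold is

$$\tau(\Delta,b)\triangleq b^{1-2/\Delta}-b \tag{1}$$

up to universal constant factors, and up to a factor $1+o(1)$ as $b\to0$. For degree four, it is asymptotic to $\sqrt b$. For fixed $b$, it has order $1/\Delta$.

The upper bound on the threshold comes from models with a rare second phase. The matching lower bound is the main technical contribution. It allows any number of labels, interactions of any sign, and arbitrarily short cycles.

### 1.1. Related Work

The closest result is Proposition 4 of London et al. (2015), described above. Wainwright (2006) connected strong convexity to stability and obtained moduli of order $1/|G|$, where $|G|$ is the size of the graph. Convexity of approximate entropies has been studied by Heskes (2006), Loh & Wibisono (2014) and Leisenberger et al. (2024), among others.

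For exact models, covariance bounds usually follow from conditions on conditional distributions, such as that of Dobrushin (1968). Simon (1980) derived decay of correlations from bounds on short-range correlations, but his argument requires a ferromagnet.

Passing from marginals to potentials is the inverse problem of statistical mechanics (Koralov, 2005; Kuna et al., 2007). Koralov constructs a pair potential, possibly of infinite range, for a translation-invariant binary lattice gas at low density. He assumes that the relative deviations from pairwise independence sum to less than one. In our bounded-degree setting, the relative deviation on each edge can be of order $b^{-2/\Delta}$, which is unbounded. Appendix D follows his fixed-point strategy, while the unbounded regime requires the different argument in Appendix E.

We borrow several other tools:

- the joint representation of labels and open edges (Edwards & Sokal, 1988);
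- induction on ratios of partition functions, as in polymer expansions (Gruber & Kunz, 1971);
- recursive coupling (Goldberg et al., 2005);
- the description of Ising models on expanders by Montanari et al. (2012).

The exponent $2/\Delta$ is familiar from the ferromagnetic Potts model (Galanis et al., 2016). We know of no earlier result that identifies the threshold over all pairwise models in terms of their marginals.

## 2. Background and Notation

Let $G=(\mathcal V,\mathcal E)$ be a finite simple graph, with $|G|\triangleq|\mathcal V|+|\mathcal E|$. Each node carries one of $\ell$ labels. For an assignment $\mathbf y$, let $\hat{\mathbf y}$ be the vector of indicators of all node and edge states. Finite potentials $\boldsymbol\theta$ define the model

$$p(\mathbf y)=\exp\big(\boldsymbol\theta\cdot\hat{\mathbf y}-\Phi(\boldsymbol\theta)\big).$$

Its marginals are $\boldsymbol\mu(\boldsymbol\theta)=\nabla\Phi(\boldsymbol\theta)$, and the covariance of $\hat{\mathbf y}$ is $\Sigma(\boldsymbol\theta)=\nabla^2\Phi(\boldsymbol\theta)$. The conjugate, $\Phi^*$, is the exact negative entropy on the marginal polytope, $\mathcal M$.

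A variational method minimizes $\tilde\Phi^*(\boldsymbol\mu)-\boldsymbol\theta\cdot\boldsymbol\mu$ over a convex domain and returns the minimizer, $\tilde{\boldsymbol\mu}(\boldsymbol\theta)$. This free energy is $\kappa$*-strongly convex* if $\tilde\Phi^*-\frac\kappa2\|\cdot\|_2^2$ is convex. In that case, $\tilde{\boldsymbol\mu}$ is $(1/\kappa)$-Lipschitz.

**Definition 1** (London et al., 2015). The *maximum contraction coefficient* is

$$\vartheta^\star_{\boldsymbol\theta}\triangleq\max_{(u,v):\{u,v\}\in\mathcal E}\ \max_{i,j}\ \big\|p(Y_u\mid Y_v=i)-p(Y_u\mid Y_v=j)\big\|_{\rm TV},$$

where total variation is half the 1-norm.

Let $\Theta_G(b,\vartheta)$ be the set of potentials with $\vartheta^\star_{\boldsymbol\theta}\le\vartheta$ and $\mu_v(i)\ge b$ for every node $v$ and label $i$. Throughout, $G$ has maximum degree at most $\Delta$, with $\Delta\ge3$ and $0<b<1/2$.

**Definition 2.** The *modulus at* $\boldsymbol\theta$, denoted $\kappa(\boldsymbol\theta)$, is the largest $\kappa$ such that, for $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol\theta)$ and all $\boldsymbol\mu'\in\mathcal M$,

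$$\Phi^*(\boldsymbol\mu')\ge\Phi^*(\boldsymbol\mu)+\boldsymbol\theta\cdot(\boldsymbol\mu'-\boldsymbol\mu)+\frac\kappa2\|\boldsymbol\mu'-\boldsymbol\mu\|_2^2. \tag{2}$$

London et al. measure curvature by $1/\|\Sigma(\boldsymbol\theta)\|_2$, which is at least $\kappa(\boldsymbol\theta)$ (Appendix A). Our guarantees bound the smaller quantity from below, and our examples bound the larger one from above. Proposition 1 therefore holds under either definition.

## 3. The Limits of Contraction

This section states the threshold, the examples that limit it, and the consequences for variational inference. The proofs are in Appendix B.

### 3.1. The Threshold Depends on the Rarest Label

**Definition 3.** The *contraction threshold*, $\vartheta_c(\Delta,b)$, is the supremum of those $\vartheta$ for which $\inf\kappa(\boldsymbol\theta)>0$. The infimum ranges over all graphs $G$ of maximum degree at most $\Delta$, all $\ell$, and all $\boldsymbol\theta\in\Theta_G(b,\vartheta)$.

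Our main result is the following.

**Proposition 1.** *There is a universal constant $c>0$ such that, for all $\Delta\ge3$ and $0<b<1/2$,*

$$c\,\tau(\Delta,b)\le\vartheta_c(\Delta,b)\le3\,\tau(\Delta,b).$$

*Moreover,*

$$\lim_{b\to0}\ \sup_{\Delta\ge3}\left|\frac{\vartheta_c(\Delta,b)}{\tau(\Delta,b)}-1\right|=0 .$$

### 3.2. Good Contraction Can Hide a Second Phase

Define

$$\bar\tau(\Delta,b)\triangleq\frac{\sinh s}{\sinh((\Delta-1)s)},\qquad s\triangleq\frac1\Delta\ln\frac{1-b}{b}. \tag{3}$$

This expression also arises as a squared hypercontractivity constant (Wolff, 2007). We show in Appendix B.2 that

$$\bar\tau\le\min\Big\{3,\frac1{1-2b}\Big\}\,\tau. \tag{4}$$

**Proposition 2.** *Fix $\Delta$, $b$ and $\vartheta>\bar\tau(\Delta,b)$. There are arbitrarily large $\Delta$-regular graphs with attractive binary models $\boldsymbol\theta,\ \boldsymbol\theta+\mathbf h\in\Theta_G(b,\vartheta)$, where $\mathbf h$ affects only node potentials, such that*

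$$\|\Sigma(\boldsymbol\theta)\|_2=\Omega(|G|),\qquad\|\mathbf h\|_2=\mathrm O(|G|^{-1/2}),\qquad\|\boldsymbol\mu(\boldsymbol\theta+\mathbf h)-\boldsymbol\mu(\boldsymbol\theta)\|_2=\Omega(|G|^{1/2}).$$

*In particular, $\kappa(\boldsymbol\theta)=\mathrm O(1/|G|)$. The implied constants depend only on $\Delta$, $b$ and $\vartheta$.*

These models have two phases, one of which has small but constant probability. The rare phase has little effect on any pairwise marginal, yet it correlates all the variables.

For example, $\bar\tau(4,0.1)=3/13<1/4$. Thus the condition for trees fails at degree four, even if every label has probability at least $0.1$. Since $\bar\tau\to0$ as $b\to0$, no positive condition involving only $\Delta$ and $\ell$ can replace it for binary models.

### 3.3. The Threshold Sets the Cost of a Constant Modulus

London et al. (2015, Section 3.4) ask how much convexity can be imposed without sacrificing accuracy. For the classes $\Theta_G(b,\vartheta)$, we obtain the following answer.

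**Proposition 3.** *Fix $\Delta$, $b$ and $\vartheta$.*

*(a) If $\vartheta<\vartheta_c(\Delta,b)$, there is a $\kappa>0$ with the following property. For every $G$ and $\ell$, some $\kappa$-strongly convex free energy on $\mathcal M$ returns the exact marginals and log-partition of every model in $\Theta_G(b,\vartheta)$.*

*(b) If $\vartheta>\bar\tau(\Delta,b)$, there are constants $c',C'>0$ with the following property. For the models of Proposition 2, every $\kappa$-strongly convex free energy, and every $\hat{\boldsymbol\theta}$,*

$$\max_{t\in\{0,1\}}\frac{\|\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}+t\mathbf h)-\boldsymbol\mu(\boldsymbol\theta+t\mathbf h)\|_2}{\sqrt{|G|}}\ \ge\ c'-\frac{C'}{\kappa|G|}.$$

Part (a) makes no claim of tractability. In part (b), $\hat{\boldsymbol\theta}$ may be the true potentials or any learned ones. Learning can repair the marginals at $\boldsymbol\theta$, but the error returns when the evidence $\mathbf h$ is added.

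## 4. Strongly Convex Exact Inference

We now give the two guarantees behind the lower bounds in Proposition 1. For an edge $e=\{u,v\}$, define the *relative dependence*

$$g_e(i,j)\triangleq\frac{\mu_e(i,j)}{\mu_u(i)\mu_v(j)}-1 .$$

On $\Theta_G(b,\vartheta)$, we have $|g_e|\le M\triangleq\vartheta/b$.

### 4.1. Small Relative Dependence

When $M$ is small, we can construct the model from its marginals by a fixed-point argument.

**Proposition 4.** *There is a universal $c_0>0$ such that the following holds for every $\epsilon\in(0,1]$. If $M\le1/4$ and*

$$\rho\triangleq\Delta\vartheta\,e^{(1+\epsilon)\Delta M/2}\le c_0\epsilon,$$

*then $\kappa(\boldsymbol\theta)\ge1/(16000\Delta)$ for all $\boldsymbol\theta\in\Theta_G(b,\vartheta)$.*

The proof is in Appendix D.

### 4.2. Large Relative Dependence

At fixed degree, $M$ has order $b^{-2/\Delta}$ near the threshold, so Proposition 4 does not apply. The next result covers this case.

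**Proposition 5.** *For every $\epsilon\in(0,1)$, there is a $b_0>0$ such that the following holds. If $b\le b_0$, $3\le\Delta\le\ln^2(1/b)$ and $\vartheta=(1-\epsilon)\tau(\Delta,b)$, then $\kappa(\boldsymbol\theta)\ge\epsilon/(16000\Delta)$ for all $\boldsymbol\theta\in\Theta_G(b,\vartheta)$.*

Bounding the potentials is not enough to make a cluster expansion converge here. Consider a Potts model with $1/b$ labels whose edges reward agreement by a factor $1+M$. A clique on $\Delta+1$ nodes has cluster weight at least $b^\Delta M^{\Delta(\Delta+1)/2}$, which has order $1/b$.

We therefore use two bounds. The potentials control large clusters. The marginals control small clusters, since a heavy small cluster would be visible on one of its edges. The geometric mean of these bounds is summable. Deriving either bound requires that the expansion already converge, and we remove this circularity by deforming the marginals continuously from independence. The proof is in Appendix E.

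## 5. Conclusion

Contraction controls the curvature of the exact entropy on every bounded-degree graph, provided it is compared with $b^{1-2/\Delta}-b$. This value is optimal up to universal constants, and its leading constant is optimal as $b\to0$. We have not determined the exact threshold at fixed $b$. In particular, we leave open whether $\vartheta_c=\bar\tau$.

## A. Elementary Facts

**Fact 1.** *For $\kappa>0$, we have $\kappa(\boldsymbol\theta)\ge\kappa$ if and only if, for all $\mathbf h$,*

$$\Phi(\boldsymbol\theta+\mathbf h)-\Phi(\boldsymbol\theta)-\mathbf h\cdot\boldsymbol\mu(\boldsymbol\theta)\le\|\mathbf h\|_2^2/(2\kappa).$$

This follows by conjugating both sides of Eq. 2, with $\Phi^*=+\infty$ outside $\mathcal M$. Letting $\mathbf h\to0$ gives $\|\Sigma(\boldsymbol\theta)\|_2\le1/\kappa(\boldsymbol\theta)$.

**Fact 2.** *If $p$ and $p'$ are positive distributions, and $\ln(p/p')$ has the same mean under both, then $p=p'$.*

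The difference of the two means is the symmetrized KL divergence. In particular, two pairwise models on $G$ with the same node and edge marginals coincide.

**Fact 3.** *At most $(4\Delta)^{k-1}$ subtrees of $G$ with $k$ nodes contain a given node $v$. At most $k\,4^{k-1}\Delta^{k-2}$ of them also contain a given $u\ne v$.*

There are at most $4^{k-1}$ rooted plane trees with $k$ nodes. Map the root to $v$. Each other node has at most $\Delta$ possible images once its parent is placed. For the second bound, choose in advance which node maps to $u$.

## B. Proofs from Section 3

### B.1. Proof of the Two-Phase Construction (Proposition 2)

**The graphs.** We need vertex-transitive $\Delta$-regular expanders whose girth tends to infinity. In $PSL_2(\mathbb Z)$, the matrices

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad T=\begin{pmatrix}1&2\\0&1\end{pmatrix}$$

generate the theta group, which is the free product $\mathbb Z_2*\mathbb Z$. Hence the involutions $T^jJT^{-j}$, $1\le j\le\Delta$, generate a free product of $\Delta$ copies of $\mathbb Z_2$. This group is non-elementary for $\Delta\ge3$.

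Bourgain & Gamburd (2008, Theorem 1) show that a finite set generating a non-elementary subgroup of $SL_2(\mathbb Z)$ gives expanding Cayley graphs modulo large primes. The spectral gap passes to the quotient $PSL_2$. A fixed nontrivial reduced word stays nontrivial modulo all large primes, so these Cayley graphs of $PSL_2$ are eventually $\Delta$-regular and their girth diverges. Let $n$ denote the number of nodes.

**The models.** Use spins $\sigma_v=\pm1$, and let $\bar\sigma=\frac1n\sum_v\sigma_v$. For fixed $x>0$, take

$$p_x(\boldsymbol\sigma)\propto\exp\Big(\beta\sum_{\{u,v\}\in\mathcal E}\sigma_u\sigma_v+x\bar\sigma\Big),\qquad\tanh\beta=\frac{\tanh H}{\tanh A},$$

where $H=s/2$ and $A=(\Delta-1)H$. By strict concavity of $\tanh$, we have $(\Delta-1)\tanh\beta>1$.

The plus measure on the infinite $\Delta$-regular tree is determined by the unique positive solution of $\tanh H=\tanh\beta\,\tanh((\Delta-1)H)$ (Georgii, 1988, Chapter 12). Its magnetization is $m=\tanh(\Delta H)=1-2b$. Its edge marginal is proportional to $\exp(\beta\sigma\sigma'+A\sigma+A\sigma')$, with contraction coefficient

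$$\frac{\tanh(A+\beta)-\tanh(A-\beta)}2=\frac{\tanh\beta\,(1-\tanh^2A)}{1-\tanh^2H}=\frac{\sinh2H}{\sinh2A}=\bar\tau .$$

For any two spins with common mean $m'$, the contraction coefficient equals $|\mathrm{Cov}(\sigma,\sigma')|/(1-m'^2)$. Thus $\sigma\sigma'$ has mean $m^2+\bar\tau(1-m^2)$ under the plus measure.

**Node marginals.** Consider the zero-field model on $\Delta$-regular edge expanders of diverging girth, with $(\Delta-1)\tanh\beta>1$. Montanari et al. (2012, Theorems 2.4 and 2.5) show that $\bar\sigma\to m$ in probability, conditionally on $\bar\sigma>0$. Their Lemma 4.1 gives $\Pr(\bar\sigma=0)\to0$. By symmetry, $\bar\sigma$ converges in distribution to the uniform law on $\{\pm m\}$.

Reweighting by the bounded function $e^{x\bar\sigma}$ shows that, under $p_x$, the mean of $\bar\sigma$ tends to $m_x\triangleq m\tanh(mx)$ and its variance tends to $m^2-m_x^2>0$. By transitivity, every spin has the same mean. All node marginals therefore exceed $b$ for large $n$.

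**Contraction.** By Griffiths' inequalities, edge covariances are nonnegative, and the mean of $\sigma_u\sigma_v$ can only increase when all spins outside a ball around the edge are fixed to $+1$. Let $n\to\infty$, and then let the radius of the ball grow. This gives

$$\limsup_{n\to\infty}\vartheta^\star\le\frac{m^2+\bar\tau(1-m^2)-m_x^2}{1-m_x^2}.$$

The right-hand side tends to $\bar\tau$ as $x\to\infty$. Fix $x$ large enough that it is below $\vartheta$ at both $x$ and $2x$. Let $\boldsymbol\theta$ and $\boldsymbol\theta+\mathbf h$ be the potentials of $p_x$ and $p_{2x}$.

Then $\|\mathbf h\|_2=x\sqrt{2/n}$, while every node marginal moves by $(m_{2x}-m_x)/2+o(1)$. Finally, $n\bar\sigma=\mathbf w\cdot\hat{\mathbf y}$ with $\|\mathbf w\|_2^2=2n$, so $\|\Sigma(\boldsymbol\theta)\|_2\ge n\,\mathrm{Var}(\bar\sigma)/2=\Omega(n)$. ∎

### B.2. Proof of the Threshold (Proposition 1)

**Upper bounds.** Proposition 2 gives $\vartheta_c\le\bar\tau$, so it suffices to prove Eq. 4. With $r=b/(1-b)\in(b,1)$,

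$$\bar\tau=\frac{r(r^{-2/\Delta}-1)}{1-r^{2-2/\Delta}}\le\frac{r(b^{-2/\Delta}-1)}{1-r}=\frac{\tau}{1-2b}.$$

For $b\le1/4$, this is at most $2\tau$. For $b\ge1/4$, we have $\bar\tau\le1/(\Delta-1)$ and $\tau\ge(2/\Delta)\,b\ln(1/b)\ge(\ln2)/\Delta$, so $\bar\tau\le3\tau$.

**Lower bounds.** Fix $\epsilon\in(0,1)$, let $\vartheta=(1-\epsilon)\tau$, and put $L=\ln(1/b)$. For small $b$, Proposition 5 covers $\Delta\le L^2$. Uniformly over $\Delta>L^2$, as $b\to0$,

$$M=(1-\epsilon+o(1))\frac{2L}{\Delta}\to0,\qquad\rho\le3L\,b^{\epsilon^2-o(1)}\to0 .$$

Proposition 4 covers these degrees. Hence $\vartheta_c\ge(1-\epsilon)\tau$ for all $\Delta$ once $b$ is small enough.

In particular, $\vartheta_c\ge\tau/2$ for $b$ below a universal $b_1$. For $b\ge b_1$, the quantity $\Delta\tau/b=\Delta(b^{-2/\Delta}-1)$ decreases in $\Delta$, so it is at most $3b_1^{-2/3}$. Proposition 4, with $\epsilon=1$, then applies to $\vartheta=c\tau$ for a small universal $c$. ∎

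### B.3. Proof of the Cost of a Constant Modulus (Proposition 3)

For part (a), let $\kappa>0$ be a uniform lower bound on $\kappa(\boldsymbol\theta)$. Assume that the class is nonempty, and define on $\mathcal M$

$$\tilde\Phi^*(\boldsymbol\mu')\triangleq\sup_{\boldsymbol\theta\in\Theta_G(b,\vartheta)}\Big\{\boldsymbol\theta\cdot\boldsymbol\mu'-\Phi(\boldsymbol\theta)+\frac\kappa2\|\boldsymbol\mu'-\boldsymbol\mu(\boldsymbol\theta)\|_2^2\Big\}.$$

This function is $\kappa$-strongly convex, and Eq. 2 gives $\tilde\Phi^*\le\Phi^*$. For $\boldsymbol\theta$ in the class, the free energy is at least $-\Phi(\boldsymbol\theta)+\frac\kappa2\|\boldsymbol\mu'-\boldsymbol\mu(\boldsymbol\theta)\|_2^2$ everywhere, and at most $-\Phi(\boldsymbol\theta)$ at $\boldsymbol\mu(\boldsymbol\theta)$. Its minimizer and minimum are therefore exact.

For part (b), the two approximate marginal vectors are within $\|\mathbf h\|_2/\kappa$ of each other. The claim follows from Proposition 2 and the triangle inequality. ∎

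## C. Dilute Models

This appendix gives a sufficient condition for a constant modulus. From here on, $\mathrm O(\cdot)$ hides only universal constants.

Fix reference distributions $\mu_v\ge b$. Let $\mathbb E$ be expectation under their product, and let $\mathbb E_{v,i}$ be the same expectation given $y_v=i$. For a function $f$ on an edge $e$, let

$$\|f\|_*\triangleq\max_{v\in e,\ i}\mathbb E_{v,i}|f|,\qquad\text{so that}\quad|f|\le\|f\|_*/b .$$

When the $\mu_v$ are the node marginals of a model in $\Theta_G(b,\vartheta)$, the positive and negative parts of $g_e$ satisfy

$$\|g_e^\pm\|_*\le\vartheta. \tag{5}$$

Indeed, $\mathbb E_{v,i}\,g_e^\pm$ is the total variation between $p(Y_u\mid Y_v=i)$ and $\mu_u$, and $\mu_u$ is a mixture of such conditionals.

A *split model* is a distribution

$$p(\mathbf y)\propto\prod_v\mu_v(y_v)\,a_v(y_v)\prod_eK_e(y_e),\qquad K_e=\phi_e+\psi_e,$$

with $0<a_v\le1$, $0<\phi_e\le1$ and $\psi_e\ge0$. The *canonical split* is $\phi_e=\min\{K_e,1\}$.

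Given the labels, declare each edge *open* independently with probability $\psi_e/K_e$. Let $C_v$ be the node set of the open cluster of $v$. For a node set $C$ with induced edges $\mathcal E(C)$, define

$$\omega_C\triangleq\sum_{\substack{F\subseteq\mathcal E(C)\\(C,F)\text{ connected}}}\ \prod_{e\in F}\psi_e\prod_{e\in\mathcal E(C)\setminus F}\phi_e ,$$

and let

$$W_k\triangleq\max_{v,i}\sum_{C\ni v,\ |C|=k}\mathbb E_{v,i}\,\omega_C,\qquad\xi(\delta)\triangleq\sum_{k\ge2}k\,e^{\delta k}W_k .$$

**Definition 4.** Let $\eta>0$ satisfy $\delta\triangleq10\Delta\eta\le1/100$. A split model is $\eta$*-dilute* if, for all $e$ and $v$,

$$\|1-\phi_e\|_*\le\eta,\qquad a_v\ge1-4\Delta\eta,\qquad\xi\triangleq\xi(\delta)\le\Delta\eta .$$

### C.1. Estimates at a Single Node

A *submodel* $(U,\lambda)$ consists of a set $U\subseteq\mathcal V$ and node factors $\lambda_v$, $v\in U$. Each $\lambda_v$ is $a_v$ multiplied by at most one *boundary factor*, $\phi_{vw}(\cdot,j)$, for each neighbor $w\notin U$. In an $\eta$-dilute model, $\lambda_v\le1$ and $\mathbb E\lambda_v\ge1-5\Delta\eta$. Let

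$$Z(U,\lambda)\triangleq\mathbb E\prod_{v\in U}\lambda_v\prod_{e\in\mathcal E(U)}K_e .$$

Write $P_{U,\lambda}$ for the corresponding distribution and $\langle\cdot\rangle_{U,\lambda}$ for its expectation.

Given $C_v=C$ and the labels $y_C$, every edge leaving $C$ is closed. The remaining nodes then follow a submodel $(U\setminus C,\lambda^{y_C})$, with one new boundary factor for each such edge. Hence

$$Z(U,\lambda)\,P_{U,\lambda}(y_v=i,\,C_v=C)=\mu_v(i)\,\mathbb E_{v,i}\Big[\omega_C\prod_{w\in C}\lambda_w\cdot Z(U\setminus C,\lambda^{y_C})\Big]. \tag{6}$$

For $v\in U$, define

$$R(i)\triangleq\Big\langle\prod_{w\in U:\,w\sim v}K_{vw}(i,y_w)\Big\rangle_{U-v,\lambda},$$

and define $R^0(i)$ in the same way with $\phi$ in place of $K$. Then

$$\frac{Z(U,\lambda)}{Z(U-v,\lambda)}=\mathbb E[\lambda_vR],\qquad P_{U,\lambda}(y_v=i)=\frac{\mu_v(i)\lambda_v(i)R(i)}{\mathbb E[\lambda_vR]}. \tag{7}$$

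**Lemma 1.** *In every submodel of an $\eta$-dilute model:*

*(a) $1-2\Delta\eta\le R^0(i)\le R(i)\le R^0(i)+\xi\le1+\xi$.*

*(b) $Z(U,\lambda)/Z(U-v,\lambda)\in[e^{-\delta},1+\xi]$, and $P_{U,\lambda}(y_v=i)$ is within a factor $e^{\delta}$ of $\mu_v(i)\lambda_v(i)$.*

*(c) $P_{U,\lambda}(C_v=C\mid y_v=i)\le e^{\delta|C|}\,\mathbb E_{v,i}\,\omega_C$. In particular, the conditional mean of $|C_v|$ is at most $1+\xi$.*

**Proof.** We use induction on $|U|$. By (b) for $U-v$, the marginal of each $w$ is at most $2\mu_w$, so $\langle1-\phi_{vw}(i,y_w)\rangle_{U-v,\lambda}\le2\eta$. The union bound gives $R^0\ge1-2\Delta\eta$.

Divide Eq. 6 by $\mu_v(i)\lambda_v(i)Z(U-v,\lambda)$ and sum over $C$. The sum is $R(i)$, and the term $C=\{v\}$ is $R^0(i)$. Boundary factors are at most one, so by induction a term with $|C|=k$ is at most

$$\frac{Z(U\setminus C,\lambda)}{Z(U-v,\lambda)}\,\mathbb E_{v,i}\,\omega_C\le e^{\delta(k-1)}\,\mathbb E_{v,i}\,\omega_C .$$

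This proves (a). Dividing the same term by $R(i)\ge e^{-\delta}$ proves (c). Finally, $1-7\Delta\eta\le\mathbb E[\lambda_vR]\le1+\xi$, so Eq. 7 gives (b). ∎

### C.2. Bounding Influence

**Lemma 2.** *An $\eta$-dilute model has the following properties.*

*(a) $\|\Sigma\|_2\le20(\Delta+1)$.*

*(b) Suppose that $\sum_{C\ni u,v}e^{\delta|C|}\,\mathbb E_{v,i}\,\omega_C$ is at most $\chi$ for all $u\ne v$ and $i$, and at most $\chi'$ when $u$ and $v$ are nonadjacent. Then, for distinct nonadjacent $u$ and $v$,*

$$\|p(Y_u\mid Y_v=i)-p(Y_u)\|_{\rm TV}\le2\chi'+8\delta(\chi+\eta).$$

**Proof.** Extend each $P_{U,\lambda}$ to $\mathcal V$ by drawing the labels outside $U$ independently from the $\mu_v$.

*(a)* Let $d$ be the Wasserstein distance for the Hamming metric, and set

$$D\triangleq\max d\big(P_{U,\lambda}(\cdot\mid y_v=i),\ P_{U-v,\lambda}\big),$$

where the maximum is over all submodels, $v\in U$ and $i$. It is finite because $G$ is finite. We bound the cost of two operations.

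- Deleting or restoring a node moves a submodel by at most $D$, by convexity of $d$.
- Adding or removing a boundary factor at $w$ moves it by at most $4\eta D$.

For the second claim, let $P$ and $P'$ be the laws without and with the factor $\phi$. Then $P=(1-\alpha)P'+\alpha P''$, where $\alpha=\langle1-\phi\rangle_P\le2\eta$. Both $P'$ and $P''$ are mixtures of the laws $P(\cdot\mid y_w=j)$, so $d(P',P'')\le2D$.

Now condition on $C_v=C$ and $y_C$, with $|C|=k$. To reach $P_{U-v,\lambda}$, resample the labels of $C$, remove at most $\Delta k$ boundary factors, and restore $k-1$ nodes. The total distance is at most

$$k+4\Delta\eta kD+(k-1)D. \tag{8}$$

Averaging with Lemma 1(c) gives $D\le1+\xi+\delta D$, so $D\le2$.

By Eq. 8 and one further restoration, revealing a cluster and its labels moves the law by at most $4k$. In expectation, this is at most $5$. A node or edge indicator is determined by revealing at most two clusters, and the second is revealed in a submodel. Its covariance with any 1-Lipschitz function is therefore at most $10$ in absolute value.

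Every signed sum of the coordinates of $\hat{\mathbf y}$ is $2(\Delta+1)$-Lipschitz. Hence every absolute row sum of $\Sigma$ is at most $20(\Delta+1)$, which bounds the spectral norm.

*(b)* Fix $u$. Repeat the argument with $d$ equal to the total variation between the marginals at $u$, and with $D$ maximized over $v\ne u$. Operations at other nodes obey the same bounds. A boundary factor at $u$ costs at most $2\eta$.

If $u\in C_v$, we bound the distance by one. Otherwise, resampling $C$ costs nothing, and at most $k$ of the new boundary factors are at $u$. Thus

$$D\le\chi+2\eta(1+\xi)+\delta D,\qquad\text{so}\quad D\le2\chi+3\eta .$$

When $u$ and $v$ are nonadjacent, at most $k-1$ new factors are at $u$. The distance is then at most $\chi'+2\eta\xi+\delta D\le\chi'+4\delta(\chi+\eta)$. This holds for every $i$, and $p(Y_u)$ is a mixture over $i$, so the triangle inequality completes the proof. ∎

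### C.3. From Covariance to Strong Convexity

**Lemma 3.** *If a split model is both $\eta$-dilute and $\eta'$-dilute, with $\eta'\le\eta/2$, then its potentials satisfy $\kappa(\boldsymbol\theta)\ge\eta/16$.*

**Proof.** Write $\mathbf h=\mathbf h'+\mathbf h''$, where $\mathbf h'$ contains the node and edge blocks $h_\alpha$ with $\|h_\alpha\|_\infty\le\eta/4$.

For $t\in[0,1]$, the model $\boldsymbol\theta+t\mathbf h'$ is obtained by multiplying each $a_v$, and each pair $(\phi_e,\psi_e)$, by $\exp(th'_\alpha-\eta/4)\in[1-\eta/2,1]$. No cluster weight increases, so the result is $\eta$-dilute. Lemma 2(a) and Taylor's theorem give

$$\ln\big\langle e^{\mathbf h'\cdot(\hat{\mathbf y}-\boldsymbol\mu(\boldsymbol\theta))}\big\rangle_p\le10(\Delta+1)\|\mathbf h'\|_2^2\le\frac8\eta\|\mathbf h'\|_2^2 .$$

For the remaining blocks and every $\mathbf y$,

$$|\mathbf h''\cdot(\hat{\mathbf y}-\boldsymbol\mu(\boldsymbol\theta))|\le2\sum_\alpha\|h''_\alpha\|_\infty\le\frac8\eta\|\mathbf h''\|_2^2 .$$

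Add the two bounds and apply Fact 1. ∎

## D. Small Relative Dependence (Proposition 4)

Fix $\boldsymbol\theta\in\Theta_G(b,\vartheta)$, and use its node marginals as the reference distributions. The class grows with $\vartheta$, so we may assume $\vartheta>0$. Consider the compact convex set

$$\mathcal K\triangleq\big\{(a,K):\ 1-80\Delta\vartheta\le a_v\le1,\ \ \|K_e-1-g_e\|_*\le\epsilon\vartheta\big\}.$$

On this set, $|K_e-1|\le(1+\epsilon)M\le1/2$. By Eq. 5, the canonical split has $\|\psi_e\|_*\le2\vartheta$ and $\|1-\phi_e\|_*\le2\vartheta$.

**Every member of $\mathcal K$ is dilute.** Summing over the spanning trees $T$ of $C$ gives

$$\omega_C\le\sum_T\prod_{e\in T}\psi_e\prod_{e\in\mathcal E(C)\setminus T}(1+\psi_e). \tag{9}$$

If $|C|=k\ge2$, then $|\mathcal E(C)|-(k-1)\le(k-2)\Delta/2$. For $k\le\Delta+1$, this follows from $|\mathcal E(C)|\le\binom k2$. For larger $k$, it follows from $|\mathcal E(C)|\le\Delta k/2$.

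Bound the factors outside $T$ by $e^{(1+\epsilon)M}$, and integrate $T$ from its leaves. Fact 3 then gives

$$W_k\le8\Delta\vartheta(8\rho)^{k-2},\qquad\sum_{C\ni u,v,\ |C|=k}\mathbb E_{v,i}\,\omega_C\le8k\vartheta(8\rho)^{k-2}.$$

For small $c_0$, we obtain $\xi(1/100)\le20\Delta\vartheta$. The model is therefore $\eta$-dilute for every $\eta\in[20\vartheta,\,1/(1000\Delta)]$. A cluster containing two nonadjacent nodes has $k\ge3$, so Lemma 2(b) applies with $\chi=\mathrm O(\vartheta)$ and $\chi'=\mathrm O(\rho\vartheta)$. These bounds also hold after an edge is deleted from $G$.

**A self-map of $\mathcal K$.** Take $\eta=20\vartheta$, so that $\delta=\mathrm O(\rho)$. For $e=\{u,v\}$, let $q$ be the model with $e$ deleted, and let $r_e\triangleq q_{uv}/(q_uq_v)$. Lemma 1(b) gives $q_u\ge\mu_u/2$ and $q_v\ge\mu_v/2$. By Lemma 2(b), for small $c_0$,

$$\|r_e-1\|_*=\mathrm O(\rho\vartheta)\le\epsilon\vartheta/2 .$$

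In particular, $|r_e-1|\le1/8$.

Let $R_v$ be the function $R$ for node $v$ in the full model, and define

$$a'_v(i)\triangleq\frac{\min_jR_v(j)}{R_v(i)},\qquad K'_e\triangleq\frac{1+g_e}{r_e}.$$

Lemma 1(a) gives $a'_v\ge1-60\Delta\vartheta$. Also, $|K'_e-1-g_e|\le2|r_e-1|$. Thus $(a,K)\mapsto(a',K')$ is a continuous map of $\mathcal K$ into itself, and Brouwer's theorem provides a fixed point.

**The fixed point is the given model.** At the fixed point, $a_vR_v$ is constant, so the node marginals are $\mu_v$ by Eq. 7. The marginal on $e$ is proportional to $K_eq_{uv}=(1+g_e)q_uq_v$. Its log-ratio to $\mu_e$ is a function of $y_u$ plus a function of $y_v$, and the two tables have the same margins. By Fact 2, they are equal. A second application of Fact 2 identifies the whole model with that of $\boldsymbol\theta$.

Lemma 3, with $\eta=1/(1000\Delta)$ and $\eta'=20\vartheta$, completes the proof. ∎

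## E. Large Relative Dependence (Proposition 5)

Fix $\boldsymbol\theta\in\Theta_G(b,\vartheta)$, with distribution $p$, and again use its node marginals as the reference distributions. Here $M=(1-\epsilon)(b^{-2/\Delta}-1)$.

### E.1. The Potentials Control Large Clusters

**Lemma 4.** *For all sufficiently small $b$, depending only on $\epsilon$, every split model with $\psi_e\le g_e^+$ on all edges satisfies $W_k\le b^{-1}e^{-\epsilon k/2}$.*

**Proof.** Put $z\triangleq\Delta(1-b^{2/\Delta})$. Then $1+M=b^{-2/\Delta}(1-\epsilon z/\Delta)$, so

$$b(1+M)^{\Delta/2}\le e^{-\epsilon z/2},\qquad\frac{\Delta M}{1+M}\le z. \tag{10}$$

Choose an integer $\Delta_0\ge3$ such that $4z'e^{-\epsilon z'/2}\le e^{-1}$ for all $z'\ge\Delta_0-1$. The quantity $z$ increases with $\Delta$, and tends to $\Delta$ as $b\to0$. For small $b$, we therefore have $z\ge\min\{\Delta,\Delta_0\}-1\ge2$.

Suppose first that $\Delta\ge\Delta_0$. By Eq. 9, Fact 3 and Eq. 10,

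$$W_k\le(4\Delta bM)^{k-1}(1+M)^{\Delta k/2-(k-1)}\le b^{-1}\big(4ze^{-\epsilon z/2}\big)^k\le b^{-1}e^{-k}.$$

Now suppose that $\Delta<\Delta_0$. For a connected edge set $F$ spanning $C$, integrate over a spanning tree and bound the other edges by $M$. This gives $\mathbb E_{v,i}\prod_{e\in F}\psi_e\le b^{k-1}M^{|F|}$, and hence

$$\mathbb E_{v,i}\,\omega_C\le b^{k-1}(1+M)^{|\mathcal E(C)|}.$$

Let $\partial C$ be the set of outside neighbors of $C$, so that $2|\mathcal E(C)|\le\Delta k-|\partial C|$. Put $x=(1+M)^{-1/2}$. If nodes are deleted independently with probability $x$, the component of $v$ equals a given connected set $C\ni v$ with probability $(1-x)^{|C|}x^{|\partial C|}$. These probabilities sum to at most one, so

$$W_k\le b^{k-1}(1+M)^{\Delta k/2}\sum_Cx^{|\partial C|}\le b^{-1}\Big(\frac{e^{-\epsilon}}{1-x}\Big)^k .$$

Since $\Delta<\Delta_0$, we have $x\to0$ uniformly as $b\to0$. Eventually $1-x\ge e^{-\epsilon/2}$, which proves the claim. ∎

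### E.2. Deforming the Marginals

Let $c_1$ be a small universal constant, and set

$$\gamma\triangleq c_1\epsilon/\Delta^2,\qquad\eta\triangleq2\gamma,\qquad\delta=20\Delta\gamma\le\epsilon/200,\qquad\zeta\triangleq\Delta^2\gamma^2\le c_1\gamma .$$

Because $3\le\Delta\le\ln^2(1/b)$, we can choose $b_0$ so that Lemma 4 applies and

$$\vartheta\le b^{1/3}\le\gamma^2,\qquad625\,\Delta\,b^{1/6}/\epsilon^2<\gamma^2. \tag{11}$$

For $t\in[0,1]$, consider the positive distribution $(1-t)\prod_v\mu_v+tp$. Its node marginals are $\mu_v$, and its edge marginals are $\mu_u\mu_v(1+tg_e)$. Let $p^t$ be the pairwise model with these marginals. In a minimal parameterization, the mean map is a diffeomorphism onto the interior of the marginal polytope (Wainwright & Jordan, 2008, Chapter 3). Thus $p^t$ exists, and its potentials can be chosen continuously in $t$.

Rescale the rows and columns of each edge factor so that

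$$\mathbb E_{v,i}K_e=1-\gamma\qquad\text{for all }v\in e\text{ and }i. \tag{12}$$

The rescaled factor exists and is unique (Sinkhorn, 1967). It is continuous in $t$, because the table $\mu_u\mu_vK_e$ is the unique KL projection of a continuously varying positive table onto a fixed compact set. Absorb the scalings into the $a_v$, normalize so that $\max_ia_v(i)=1$, and take the canonical split. All factors are then continuous in $t$.

Consider the conditions

$$K_e\le1+g_e^+\ \ \text{for all }e,\qquad a_v\ge1-\gamma\ \ \text{for all }v,\qquad\xi(\delta)\le\gamma^2. \tag{13}$$

They hold at $t=0$, where $K_e\equiv1-\gamma$ and $a_v\equiv1$. They define a closed subset of $[0,1]$. We will show that, whenever they hold, they all hold strictly. The subset is then also open, so it contains $t=1$.

Assume Eq. 13 at some $t$. Then $\psi_e\le g_e^+$, and Eqs. 5, 11 and 12 give

$$\mathbb E_{v,i}(1-\phi_e)=\gamma+\mathbb E_{v,i}\psi_e\in[\gamma,\ \gamma+\gamma^2]. \tag{14}$$

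The model is therefore $\eta$-dilute, and Lemma 1 applies.

**Node factors.** Consider a submodel $(U,a)$ with no boundary factors, and a node $v\in U$ with $d$ neighbors in $U$. Insert the factors $\phi_{vw}(i,\cdot)$ one at a time. This expresses $R^0(i)$ as a product of $d$ terms of the form $1-\langle1-\phi_{vw}(i,y_w)\rangle$.

Each expectation is taken in a submodel on $U-v$ with $\lambda_w=a_w$. By Lemma 1(b), the marginal of $w$ there is $(1+\mathrm O(\delta))\mu_w$, pointwise. By Eq. 14, each term is $1-\gamma+\mathrm O(\Delta\gamma^2)$. Lemma 1(a) now gives

$$R(i)=1-d\gamma+\mathrm O(\zeta). \tag{15}$$

Take $U=\mathcal V$. The node marginal of $p^t$ is $\mu_v$, so $a_vR$ is constant by Eq. 7. Since $\max_ia_v(i)=1$, we obtain

$$a_v=1-\mathrm O(\zeta)>1-\gamma \tag{16}$$

for small $c_1$.

**Edge factors.** Let $e=\{u,v\}$, and let $d'$ be the number of other edges that meet $u$ or $v$. Deleting $u$ and then $v$, and using Eqs. 7, 15 and 16, gives

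$$\frac{Z(\mathcal V,a)}{Z(\mathcal V\setminus e,a)}=1-(d'+1)\gamma+\mathrm O(\zeta).$$

Let $Q(i,j)$ be the mean, under $P_{\mathcal V\setminus e,a}$, of the product of those $d'$ edge factors with $(y_u,y_v)=(i,j)$. Since $K\ge\phi$, the union bound, Lemma 1(b) and Eq. 14 give

$$Q(i,j)\ge1-d'\gamma-\mathrm O(\zeta).$$

The prescribed edge marginal therefore satisfies

$$1+tg_e(i,j)=K_e(i,j)\,a_u(i)\,a_v(j)\,Q(i,j)\,\frac{Z(\mathcal V\setminus e,a)}{Z(\mathcal V,a)}\ \ge\ K_e(i,j)\big(1+\gamma-\mathrm O(\zeta)\big).$$

For small $c_1$, this implies $K_e<1+tg_e\le1+g_e^+$.

**Cluster weights.** We first use the marginals to bound the probability of an open edge. By Eq. 13,

$$\psi_e/K_e=(1-1/K_e)^+\le g_e^+/(1+g_e^+).$$

Hence, for $v\in e$,

$$p^t(e\text{ is open}\mid y_v=i)=\mathbb E_{v,i}\Big[(1+tg_e)\frac{\psi_e}{K_e}\Big]\le\mathbb E_{v,i}\,g_e^+\le\vartheta .$$

It follows that $p^t(|C_v|\ge2\mid y_v=i)\le\Delta\vartheta$.

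Next, we bound the probability of a cluster from below by its weight. Apply Eq. 6 with $U=\mathcal V$ and $|C|=k$, recalling that $p^t(y_v=i)=\mu_v(i)$. The node factors on $C$ contribute at least $(1-\gamma)^k$. By Lemma 1(b), each new boundary factor multiplies the partition function by at least $1-2\eta$, and $Z(\mathcal V,a)\le(1+\xi)^kZ(\mathcal V\setminus C,a)$. Therefore

$$p^t(C_v=C\mid y_v=i)\ge\frac{(1-\gamma)^k(1-2\eta)^{\Delta k}}{(1+\xi)^k}\,\mathbb E_{v,i}\,\omega_C\ge e^{-\delta k}\,\mathbb E_{v,i}\,\omega_C .$$

Summing over $C$ gives $W_k\le\Delta\vartheta e^{\delta k}$ for $k\ge2$.

Finally, take a weighted geometric mean of this bound and Lemma 4:

$$W_k\le\big(\Delta b^{1/3}e^{\delta k}\big)^{7/8}\big(b^{-1}e^{-\epsilon k/2}\big)^{1/8}\le\Delta\,b^{1/6}e^{(\delta-\epsilon/16)k}.$$

Using $\delta\le\epsilon/200$, the inequality $\sum_{k\ge1}ke^{-xk}\le x^{-2}$, and Eq. 11, we obtain

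$$\xi(\delta)\le\xi(\epsilon/100)\le\Delta\,b^{1/6}\sum_{k\ge2}ke^{-\epsilon k/25}\le\frac{625\,\Delta\,b^{1/6}}{\epsilon^2}<\gamma^2. \tag{17}$$

All three conditions in Eq. 13 are thus strict, so they hold at $t=1$, where $p^t=p$. This model is $2\gamma$-dilute. By Eq. 17, it is also $\eta_1$-dilute for $\eta_1=\epsilon/(1000\Delta)\ge4\gamma$. Lemma 3 gives $\kappa(\boldsymbol\theta)\ge\epsilon/(16000\Delta)$. ∎
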